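\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\e}{\varepsilon}
\newcommand{\ow}{\bar{w}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}

\title{Submodular Maximization over Any Number of Matroids\\ via Squared-Weight Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of a monotone submodular function over the common independent sets of $k$ matroids. Our main result is a deterministic local search algorithm with approximation ratio $\frac{k+3}{2}+\e$, which runs in polynomial time for every fixed $k$. The previous ratios were $\frac k2+O(\sqrt{k\log k})$, by Singer and Thiery (2026), and $k+\e$, by Lee, Sviridenko, and Vondr\'ak (2010). We improve on both for every $k\ge4$. The result holds for Matroid $k$-Parity, and the same method gives the ratio $\frac{k+1}{2}+\e$ for linear objectives and $\frac{k+5}{2}+\frac3k+\e$ for non-monotone submodular objectives.

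The algorithm is a variant of the squared-weight local search of Berman (2000) and Ward (2012). Among matroids, the known analysis of that method covers only the strongly base orderable ones. We remove this restriction by means of a weighted exchange theorem that holds in every matroid.
\end{abstract}

\tableofcontents

\section{Introduction}

Many packing problems ask for a set of large value that is independent in each of $k$ matroids. For linear objectives the problem can be solved exactly when $k\le2$ \cite{Edm70}. For monotone submodular objectives and $k=1$, the optimal ratio $\frac{e}{e-1}$ is attained by C\u{a}linescu, Chekuri, P\'al, and Vondr\'ak \cite{CCPV11}. For general $k$, \textsc{Greedy} has ratio $k$ in the linear case and $k+1$ in the monotone submodular case \cite{FNW78}. Lee, Sviridenko, and Vondr\'ak \cite{LSV10} lowered these ratios to $k-1+\e$ and $k+\e$ for $k\ge2$. For unit weights they obtained $\frac k2+\e$, even under the more general Matroid $k$-Parity constraint \cite{LSV13}.

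Ratios of the form $\frac k2+O(1)$ have long been available under simpler constraints. Berman \cite{Ber00} showed that local search on the \emph{squares} of the weights gives $\frac{k+1}{2}+\e$ for weighted $k$-Set Packing. Feldman, Naor, Schwartz, and Ward \cite{FNSW11} carried this over to $k$-exchange systems, and Ward \cite{War12} obtained $\frac{k+3}{2}+\e$ for monotone submodular objectives over such systems. This class includes the intersections of strongly base orderable matroids, but not those of arbitrary matroids.

Progress on arbitrary matroids is recent and has used other methods. By randomly bucketing the weights, Singer and Thiery \cite{ST25} reached $\frac{k+1}{\ln 4}$ for linear objectives. Feldman and Ward \cite{FW26} improved this to $(k+1)\ln2+\e$ and obtained $0.819k+O(\sqrt k)$ for monotone submodular objectives. The work closest to ours is the ordered local search of Singer and Thiery \cite{ST26}. Its ratio for monotone submodular objectives is, up to an arbitrarily small error,
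\begin{equation}\label{eq:ST}
\min_{1<\alpha\le k}\ \frac{\alpha}{\alpha-1}\Big(\frac k2+1+\alpha+\alpha\ln\frac k\alpha\Big)=\frac k2+O\big(\sqrt{k\log k}\big).
\end{equation}
The second term is substantial: \eqref{eq:ST} exceeds $k$ until $k$ is about $60$, and it is above $88$ at $k=100$. Singer and Thiery ask for guarantees that match the unweighted one at low values of $k$. We replace the second term by $\frac32+\e$ for all $k$.

\begin{theorem}\label{thm:main}
For every fixed $k\ge1$ and every $\e>0$, there is a deterministic polynomial-time $\big(\frac{k+3}{2}+\e\big)$-approximation algorithm for maximizing a non-negative monotone submodular function under a matroid $k$-parity constraint, and in particular over the intersection of $k$ matroids. For linear objectives its ratio is $\frac{k+1}{2}+\e$.
\end{theorem}

Thus the guarantees of Berman and Ward hold for all matroids. For monotone submodular objectives over arbitrary matroids, Theorem~\ref{thm:main} improves on all the ratios above when $k\ge4$, and for Matroid $k$-Parity also when $k=3$. For the intersection of three matroids it equals the ratio of \cite{LSV10}. For linear objectives it is within an additive $\frac12$ of the unweighted guarantee of \cite{LSV13}.

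We do not change the leading constant $\frac12$. For linear objectives and sufficiently large $k$, Hajiaghayi and Mittal \cite{HM26} recently obtained the better ratio $(\frac14+\e)k$ and showed that the constant $\frac14$ is optimal; see also \cite{HMW26} for $k$-Set Packing. The linear part of Theorem~\ref{thm:main} is therefore of interest for small and moderate $k$.

Our second result dispenses with monotonicity. Here the earlier ratios are $k+1+\frac1{k-1}+\e$ for matroid intersection \cite{LSV10} and $0.819k+O(k^{2/3})$ for Matroid $k$-Parity \cite{FW26}.

\begin{theorem}\label{thm:nonmono}
For every fixed $k\ge1$ and every $\e>0$, there is a deterministic polynomial-time $\big(\frac{k+5}{2}+\frac3k+\e\big)$-approximation algorithm for maximizing a non-negative submodular function under a matroid $k$-parity constraint.
\end{theorem}

As in \cite{ST26}, the degree of the running time depends on $k$. This dependence can be traded for accuracy. If swaps insert at most $s$ of the $n$ elements, we obtain the ratio $\frac12(k+\lceil k/s\rceil)+1+\e$ for monotone objectives with $O(k^2\e^{-2}n^{s+5})$ oracle calls (Proposition~\ref{prop:time} and Theorem~\ref{thm:general}). Already $s=2$ gives $\frac{3k+5}{4}+\e$ in time polynomial in both $n$ and $k$, which improves on \cite{FW26} in that regime.

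\subsection{Overview of our Approach}

The algorithm keeps an ordered solution $A$. Following Ward \cite{War12}, the weight of an element is its rounded marginal value with respect to its predecessors. A swap deletes at most one chosen element of $A$, called the \emph{head}, and inserts a few new elements. It then restores feasibility greedily, giving priority to heavy elements. We make a swap if the squared weights gained exceed the squared weights lost. Apart from the greedy repair, this is the method of \cite{Ber00,War12}. Our contribution is its analysis.

\subsection{Techniques}

We first recall Berman's argument for weighted set packing. Assign each set of an optimal solution $O$ to the heaviest set of $A$ that it meets. Let $T_a$ be the \emph{star} of sets assigned to $a$, and let $N_a$ contain the other sets of $A$ met by $T_a$. At a local optimum,
\[
\sum_{o\in T_a}w_o^2\le w_a^2+\sum_{e\in N_a}w_e^2\le w_a^2+w_a\,w(N_a).
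\]
Since $w_o^2\ge2w_ow_a-w_a^2$, this gives $2w(T_a)\le w_a+|T_a|w_a+w(N_a)$. Each set of $A$ meets at most $k$ sets of $O$, so
\begin{equation}\label{eq:count}
\sum_{a\in A}\big(|T_a|w_a+w(N_a)\big)\le k\,w(A),
\end{equation}
and $2w(O)\le(k+1)w(A)$ follows.

\paragraph{Dealing with general matroids.}
In a matroid there is no fixed conflict graph. Once $O$ has been divided into groups, the theorem of Greene and Magnanti \cite{GM75} provides disjoint conflict sets for the groups. However, \eqref{eq:count} requires each group to be a star with respect to those same conflict sets, and regrouping changes the conflicts.

We avoid this circularity by not partitioning $O$. Berman's argument uses the stars only through one linear inequality, and we prove that inequality directly, with stars that may overlap. We measure conflicts by nullities, summed over all weight thresholds; summation over thresholds also appears in \cite{ST26}. We then \emph{protect} the elements of $A$ one at a time, heaviest first, and track the best profit of a subset of $O$ that is compatible with the protected elements. The main step shows that protecting $a$ lowers this profit by at most the profit of a single star with head $a$.

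\paragraph{Finding one star.}
This step has two ingredients. The first is a rank inequality (Lemma~\ref{lem:chain}). It moves one element of $O$ from a large set to a small set contained in it, without increasing their total nullity at any threshold. The second is an induction (Lemma~\ref{lem:star}) that applies this move to a \emph{best} small set. We took the idea of exchanging between optimal solutions of consecutive sizes from the theory of M-convex functions on jump systems \cite{KMT07}, which \cite{HM26} applies to the case $k=2$. No result of that theory is needed here.

\paragraph{Non-monotone objectives.}
We run the search on about $k/2$ disjoint solutions, which may take elements from one another. The use of disjoint solutions for non-monotone objectives goes back to \cite{LMNS10}, and \cite{FHK23} builds them simultaneously.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:cost} introduces the cost by which we measure conflicts. We prove the exchange theorem in Section~\ref{sec:exchange}, Theorem~\ref{thm:main} in Section~\ref{sec:approx}, and Theorem~\ref{thm:nonmono} in Section~\ref{sec:nonmono}. Appendix~\ref{sec:time} bounds the running time.

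\section{Preliminaries}\label{sec:prelim}

We write $[p]=\{1,\dots,p\}$, $S+e=S\cup\{e\}$ and $S-e=S\setminus\{e\}$. For a vector $y$ we write $y(S)=\sum_{e\in S}y_e$.

\paragraph{Matroid $k$-parity.}
An instance consists of a matroid $(V,\cI)$ and a family $E$ of $n$ pairwise disjoint subsets of $V$, each of size at most $k$. We call the members of $V$ \emph{vertices} and the members of $E$ \emph{edges}. For $S\subseteq E$, let $v(S)$ be the union of the edges in $S$. The set $S$ is \emph{feasible} if $v(S)\in\cI$. The intersection of $k$ matroids is the special case in which $(V,\cI)$ is their direct sum and each edge consists of the $k$ copies of one element. The problem also contains $k$-Set Packing and $k$-Matchoid \cite{LSV13}.

\paragraph{Rank and nullity.}
Let $r$ and $\cl$ be the rank function and the closure operator of the matroid. The quantity $r(P\mid U)=r(U\cup P)-r(U)$ is non-increasing in $U$. The \emph{nullity} of $U\subseteq V$ is $\nu(U)=|U|-r(U)$. It is non-decreasing and supermodular, and it vanishes exactly on the independent sets.

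\paragraph{Set functions.}
The objective is a submodular function $f\colon2^E\to\RR_{\ge0}$. That is, the marginal value $f(e\mid S)=f(S+e)-f(S)$ is non-increasing in $S\subseteq E-e$. We also write $f(T\mid S)=f(S\cup T)-f(S)$. The function is \emph{monotone} if all marginal values are non-negative, and \emph{linear} if $f(S)=\sum_{e\in S}f(\{e\})$. We access $f$ through a value oracle and the matroid through an independence oracle.

\paragraph{Other notation.}
We discard every edge that is infeasible on its own and put $W=\max_{e\in E}f(e\mid\emptyset)$. If $E=\emptyset$ or $W\le0$, the empty set is optimal, so we assume $W>0$. The optimal value is at least $W$. Throughout, we fix $\e\in(0,1]$ and a swap size $s\in[k]$, and we set
\[
\delta=\frac{\e W}{(4k+6)n},\qquad \rho=\frac{k+\lceil k/s\rceil}{2}.
\]
Note that $1\le\rho\le k$, and that $\rho=\frac{k+1}{2}$ when $s=k$.

\section{Main Algorithm}\label{sec:alg}

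\subsection{Defining Weights and Swaps}

\begin{definition}[Weights]\label{def:weights}
An \emph{ordered solution} is a feasible set $A$ with a linear order $\prec$. The weight of $a\in A$ is the integer
\[
w_a=\big\lfloor f(a\mid\{a'\in A:a'\prec a\})/\delta\big\rfloor .
\]
\end{definition}

The marginal values in this definition sum to $f(A)-f(\emptyset)$. Hence
\begin{equation}\label{eq:tele}
\delta\,w(A)\le f(A).
\end{equation}

\begin{definition}[Greedy repair]\label{def:repair}
Let $A$ be a feasible set with weights $w$, let $H\subseteq A$, and let $T\subseteq E\setminus A$ be feasible. Start with $K=T$ and scan $A\setminus H$ in order of non-increasing weight, breaking ties by a fixed rule. Add the scanned edge to $K$ if $K$ stays feasible, and reject it otherwise. We denote the set of rejected edges by $N(H,T)$.
\end{definition}

\begin{definition}[Improving swap]\label{def:swap}
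A \emph{swap} for an ordered solution $A$ is a pair $(H,T)$, where $H\subseteq A$ has at most one element and $T=(t_1,\dots,t_p)$ is an ordered feasible subset of $E\setminus A$ with $1\le p\le s$. The \emph{bid} of $t_i$ is
\[
u_i=\big\lfloor f(t_i\mid A\cup\{t_1,\dots,t_{i-1}\})/\delta\big\rfloor .
\]
The swap is \emph{improving} if all bids are positive and
\[
\sum_{i=1}^pu_i^2>\sum_{e\in H\cup N(H,T)}w_e^2 .
\]
To \emph{apply} it, delete $H\cup N(H,T)$ from $A$, append $t_1,\dots,t_p$ at the end of the order, and recompute the weights.
\end{definition}

\subsection{Defining Squared-Weight Local Search}

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{Algorithm 1:} \textsc{Squared-Weight Local Search}$(s,\e)$
\begin{enumerate}
\item Let $A\leftarrow\emptyset$.
\item While $A$ has an improving swap, apply one.
\item Return $A$.
\end{enumerate}
\end{minipage}}
\end{center}

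The following statement is proved in Appendix~\ref{sec:time}.

\begin{proposition}\label{prop:time}
Throughout Algorithm 1, the set $A$ is feasible and all its weights are positive. The algorithm makes $O(k^2\e^{-2}n^{s+5})$ oracle calls, with polynomial overhead per call.
\end{proposition}

\section{Preliminaries for the Analysis of Algorithm 1}\label{sec:cost}

In this section and the next, $A$ and $O$ are arbitrary feasible sets and $w\colon A\to\RR_{>0}$ is an arbitrary weight function. The objective $f$ plays no role.

\subsection{Measuring Conflicts by Nullity}

Let $a_1,\dots,a_m$ be the edges of $A\setminus O$ in order of non-increasing weight. Write $w_j$ for the weight of $a_j$, and put $w_{m+1}=0$. Define the chain of independent vertex sets
\[
B_\ell=v(A\cap O)\cup a_1\cup\dots\cup a_\ell\qquad(0\le\ell\le m).
\]
A set $S\subseteq O\setminus A$ is \emph{$j$-free} if $v(S)\cup B_j$ is independent. The set $O\setminus A$ is $0$-free, and $S$ is $m$-free exactly when $A\cup S$ is feasible.

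\begin{definition}[Cost]
For $S\subseteq O\setminus A$ and $X\subseteq v(A)$, let
\[
\nu_\ell(S,X)=\nu\big(v(S)\cup(B_\ell\setminus X)\big),\qquad
c(S,X)=\sum_{\ell=1}^m(w_\ell-w_{\ell+1})\,\nu_\ell(S,X).
\]
\end{definition}

One should think of $c(S,X)$ as the weight that must be removed to make room for $S$, once the vertices of $X$ have been removed at no charge. Observe that $c(\emptyset,X)=0$.

\subsection{Properties of the Cost}

\begin{lemma}\label{lem:cost}
The cost has the following properties.
\begin{enumerate}
\item[(i)] $c(O\setminus A,\emptyset)\le k\,w(A\setminus O)$.
\item[(ii)] If $S,S'\subseteq O\setminus A$ are disjoint, then $c(S,X)+c(S',X)\le c(S\cup S',X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The set $v(O\setminus A)\cup B_\ell$ consists of the independent set $v(O)$ and at most $k\ell$ further vertices. So $\nu_\ell(O\setminus A,\emptyset)\le k\ell$, and (i) follows from $\sum_\ell\ell(w_\ell-w_{\ell+1})=\sum_\ell w_\ell$.

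For (ii), apply the supermodularity of $\nu$ to $v(S)\cup(B_\ell\setminus X)$ and $v(S')\cup(B_\ell\setminus X)$, for each $\ell$. Their intersection $B_\ell\setminus X$ has nullity zero.
\end{proof}

Next we show that the cost pays for the greedy repair.

\begin{lemma}\label{lem:repair}
Let $j\in[m]$, let $T\subseteq O\setminus A$ be $(j-1)$-free, and let $N=N(\{a_j\},T)$. Then
\[
\sum_{e\in N}w_e^2\le w_j\,c(T,a_j).
\]
\end{lemma}

\begin{proof}
Fix $\tau>0$ and let $\ell(\tau)$ be the number of indices $i\in[m]$ with $w_i\ge\tau$. The repair begins by scanning the edges of $A-a_j$ of weight at least $\tau$. Starting from $v(T)$, add these edges in the order of the scan, whether they are rejected or not. A rejected edge would increase the nullity of the current set $v(K)$. By supermodularity it also increases the nullity of the set we are building, which contains $v(K)$. At the end, that set is contained in $v(T)\cup(B_{\ell(\tau)}\setminus a_j)$. Therefore
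\begin{equation}\label{eq:level}
|\{e\in N:w_e\ge\tau\}|\le\nu_{\ell(\tau)}(T,a_j).
\end{equation}
If $\tau>w_j$, then $\ell(\tau)\le j-1$ and the right-hand side is zero. So every edge of $N$ has weight at most $w_j$. For $\ell\in[m]$ we have $\ell(\tau)=\ell$ exactly when $\tau\in(w_{\ell+1},w_\ell]$, so integrating \eqref{eq:level} over $\tau$ gives $w(N)\le c(T,a_j)$. The two bounds together prove the lemma.
\end{proof}

\section{Building Matroid Exchanges}\label{sec:exchange}

The following theorem takes the place of the counting bound \eqref{eq:count}.

\begin{theorem}[Star exchange]\label{thm:exchange}
For every $y\colon O\setminus A\to\RR$ there are sets $F,T_1,\dots,T_m\subseteq O\setminus A$ such that $A\cup F$ is feasible, each $T_j$ is $(j-1)$-free and has at most $k$ edges, and
\[
y(O\setminus A)\le k\,w(A\setminus O)+y(F)+\sum_{j=1}^m\Big(y(T_j)-|T_j|\,w_j-c(T_j,a_j)\Big).
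\]
\end{theorem}

The sets depend on $y$, and they need not be disjoint or cover $O\setminus A$.

\subsection{One Exchange for a Whole Chain}

\begin{lemma}\label{lem:chain}
Let $\mathcal Z$ be a family of subsets of $V$ that is totally ordered by inclusion. Let $x\in V$ and $P_1,\dots,P_p\subseteq V$, where $p\ge1$. Put $P=\bigcup_hP_h$ and $P_{-i}=\bigcup_{h\ne i}P_h$. Then there is an index $i\in[p]$ such that, for all $Z\in\mathcal Z$,
\begin{equation}\label{eq:chain}
r(Z\cup P_i)+r\big((Z+x)\cup P_{-i}\big)\ge r(Z+x)+r(Z\cup P).
\end{equation}
\end{lemma}

To see what the lemma says, take two bases $B$ and $P$, an element $x\in B$, the partition of $P$ into singletons, and $\mathcal Z=\{\emptyset,B-x\}$. We then recover Brualdi's symmetric exchange property \cite{Bru69}.

\begin{proof}
For every $i$ and $Z$, monotonicity and submodularity of the rank give
\begin{align*}
r(Z\cup P_i)+r\big((Z+x)\cup P_{-i}\big)&\ge r(Z\cup P_i)+r(Z\cup P_{-i})\\
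&\ge r(Z)+r(Z\cup P)\\
&\ge r(Z+x)+r(Z\cup P)-1.
\end{align*}
Suppose that every index $i$ violates \eqref{eq:chain} at some $Z_i\in\mathcal Z$. Ranks are integers, so all three inequalities are tight at $Z=Z_i$. In order, this means that
\begin{enumerate}
\item[(a)] $x\in\cl(Z_i\cup P_{-i})$,
\item[(b)] $r(P_i\mid Z_i)=r(P_i\mid Z_i\cup P_{-i})$,
\item[(c)] $x\notin\cl(Z_i)$.
\end{enumerate}
Renumber the indices so that $Z_1\subseteq\dots\subseteq Z_p$, and put $Y_i=Z_i\cup P_{i+1}\cup\dots\cup P_p$. We show by induction that $x\in\cl(Y_i)$ for all $i$. Since $Y_p=Z_p$, this contradicts (c).

The case $i=1$ is (a). Let $i\ge2$. By (b) and (a),
\[
r(P_i\mid Z_i)=r\big(P_i\mid(Z_i+x)\cup P_{-i}\big).
\]
Both $Y_i$ and $Y_i+x$ contain $Z_i$ and are contained in $(Z_i+x)\cup P_{-i}$. As $r(P_i\mid\cdot)$ is non-increasing, we get $r(P_i\mid Y_i)=r(P_i\mid Y_i+x)$. Equivalently,
\[
r(Y_i+x)-r(Y_i)=r\big((Y_i\cup P_i)+x\big)-r(Y_i\cup P_i).
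\]
The right-hand side is zero, because $x\in\cl(Y_{i-1})$ and $Y_{i-1}\subseteq Y_i\cup P_i$. Thus $x\in\cl(Y_i)$.
\end{proof}

\subsection{Extracting a Star}

Fix $y\colon O\setminus A\to\RR$. Define the \emph{profit} $\pi(S,X)=y(S)-c(S,X)$, and let
\[
G_j=\max\{\pi(S,\emptyset):S\subseteq O\setminus A\text{ is $j$-free}\}\qquad(0\le j\le m).
\]
The empty set shows that $G_j\ge0$. For the rest of this subsection we fix $j\in[m]$. Call a pair $(S,X)$, with $S\subseteq O\setminus A$ and $X\subseteq a_j$, \emph{admissible} if $\nu_j(S,X)=0$. A pair stays admissible when $S$ is replaced by a subset.

The next lemma shows that whatever is gained by giving up the vertices of $X$ can be collected with only $|X|$ edges.

\begin{lemma}\label{lem:star}
For every admissible pair $(S,X)$ there is a set $T\subseteq S$ with $|T|\le|X|$ such that
\[
\pi(S,X)\le G_j+\pi(T,X).
\]
\end{lemma}

\begin{proof}
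We use induction on $|X|$, for all $S$ at once. If $X=\emptyset$, then $S$ is $j$-free and we take $T=\emptyset$. If $|S|\le|X|$, we take $T=S$. So assume that $|S|>|X|\ge1$. Pick $x\in X$ and put $X'=X-x$.

Among all sets $T'\subseteq S$ such that $|T'|\le|X'|$ and $(T',X')$ is admissible, choose one that maximizes $\pi(T',X')$. The empty set is a candidate, so $T'$ exists. Moreover $S\setminus T'\ne\emptyset$. Apply Lemma~\ref{lem:chain} to the vertex $x$, with the edges of $S\setminus T'$ as the sets $P_i$, and with the chain
\[
\mathcal Z=\{v(T')\cup(B_\ell\setminus X):j\le\ell\le m\}.
\]
Let $o\in S\setminus T'$ be the edge it selects. For each $Z\in\mathcal Z$, the sets $Z,\{x\},P_1,\dots,P_p$ are pairwise disjoint. Hence the two sides of \eqref{eq:chain} involve sets of the same total size, and \eqref{eq:chain} can be rewritten in terms of nullity as
\begin{equation}\label{eq:move}
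\nu_\ell(T'+o,X)+\nu_\ell(S-o,X')\le\nu_\ell(T',X')+\nu_\ell(S,X)
\end{equation}
for $j\le\ell\le m$. At $\ell=j$ the right-hand side is zero, so $(S-o,X')$ is admissible. Inequality \eqref{eq:move} also holds for $\ell<j$: there all four terms vanish, since $v(S)\cup B_{j-1}$ is independent. Multiply \eqref{eq:move} by $w_\ell-w_{\ell+1}\ge0$ and sum over $\ell$. As $y(T'+o)+y(S-o)=y(T')+y(S)$, we obtain
\begin{equation}\label{eq:profit}
\pi(S,X)+\pi(T',X')\le\pi(T'+o,X)+\pi(S-o,X').
\end{equation}

Now apply the induction hypothesis to $(S-o,X')$. It gives $T''\subseteq S-o$ with $|T''|\le|X'|$ and $\pi(S-o,X')\le G_j+\pi(T'',X')$. The pair $(T'',X')$ is admissible, so $T''$ was a candidate when we chose $T'$. Consequently,
\[
\pi(S-o,X')\le G_j+\pi(T',X').
\]
Substituting this into \eqref{eq:profit} and cancelling $\pi(T',X')$ proves the lemma with $T=T'+o$.
\end{proof}

\begin{lemma}\label{lem:step}
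There is a $(j-1)$-free set $T_j$ with at most $k$ edges such that
\[
G_{j-1}-G_j\le y(T_j)-|T_j|\,w_j-c(T_j,a_j).
\]
\end{lemma}

\begin{proof}
Let $S$ be a $(j-1)$-free set with $\pi(S,\emptyset)=G_{j-1}$. Extend $v(S)\cup B_{j-1}$ to a maximal independent subset of $v(S)\cup B_j$, and let $X\subseteq a_j$ be the set of vertices left out. Then $(S,X)$ is admissible, and $v(S)\cup(B_j\setminus X)$ spans $X$. Hence $\nu_\ell(S,\emptyset)=\nu_\ell(S,X)+|X|$ for $\ell\ge j$, while both nullities vanish for $\ell<j$. It follows that
\[
c(S,\emptyset)=c(S,X)+|X|\,w_j .
\]
Let $T_j\subseteq S$ be the set given by Lemma~\ref{lem:star}. It is $(j-1)$-free, it satisfies $|T_j|\le|X|\le k$, and
\[
G_{j-1}=\pi(S,X)-|X|\,w_j\le G_j+y(T_j)-c(T_j,X)-|T_j|\,w_j .
\]
Finally, $c(T_j,X)\ge c(T_j,a_j)$ because $X\subseteq a_j$ and $\nu$ is non-decreasing.
\end{proof}

\subsection{Proof of the Exchange Theorem}

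\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
Since $O\setminus A$ is $0$-free, Lemma~\ref{lem:cost}(i) gives $G_0\ge y(O\setminus A)-k\,w(A\setminus O)$. Let $F$ be an $m$-free set attaining $G_m$. Then $A\cup F$ is feasible and $c(F,\emptyset)=0$, so $G_m=y(F)$. It remains to write $G_0=G_m+\sum_{j=1}^m(G_{j-1}-G_j)$ and to bound each difference by Lemma~\ref{lem:step}.
\end{proof}

\section{Approximation Guarantee of Algorithm 1}\label{sec:approx}

\subsection{From Squared Weights to Weights}

With Theorem~\ref{thm:exchange} in hand, Berman's calculation \cite{Ber00} goes through in every matroid. We state it in a form that serves all three kinds of objectives.

\begin{lemma}\label{lem:berman}
Let $A$ and $O$ be feasible sets, and let $w\colon A\to\RR_{>0}$ and $z\colon O\setminus A\to\RR$. Suppose that
\begin{equation}\label{eq:stable}
\sum_{o\in T}z_o^2\le\sum_{e\in H\cup N(H,T)}w_e^2
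\end{equation}
for all $H\subseteq A$ with $|H|\le1$ and all $T\subseteq\{o\in O\setminus A:z_o>0\}$ with $1\le|T|\le s$. Then
\[
z(O\setminus A)\le\rho\,w(A\setminus O).
\]
\end{lemma}

\begin{proof}
Deleting from $O$ the edges $o\in O\setminus A$ with $z_o\le0$ does not decrease $z(O\setminus A)$ and does not change $A\setminus O$. So we may assume that $z$ is positive. Apply Theorem~\ref{thm:exchange} with $y=2z$. An edge $o\in F$ would have $N(\emptyset,\{o\})=\emptyset$ and would violate \eqref{eq:stable}. Thus $F=\emptyset$.

Fix $j\in[m]$ and split $T_j$ into at most $\lceil k/s\rceil$ non-empty parts of size at most $s$. Each part $T$ is $(j-1)$-free. By the inequality $2z_ow_j-w_j^2\le z_o^2$, by \eqref{eq:stable} with $H=\{a_j\}$, and by Lemma~\ref{lem:repair},
\[
2w_j\,z(T)-|T|\,w_j^2\le\sum_{o\in T}z_o^2\le w_j^2+w_j\,c(T,a_j).
\]
Dividing by $w_j$ gives $2z(T)-|T|\,w_j-c(T,a_j)\le w_j$. We sum over the parts and use Lemma~\ref{lem:cost}(ii) to get
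\[
2z(T_j)-|T_j|\,w_j-c(T_j,a_j)\le\lceil k/s\rceil\,w_j .
\]
Theorem~\ref{thm:exchange} now yields $2z(O\setminus A)\le(k+\lceil k/s\rceil)\,w(A\setminus O)$.
\end{proof}

\subsection{Auxiliary Weights for the Optimal Solution}

From now on, $O$ is an optimal solution with an arbitrary fixed order, and $O_{<o}$ is the set of edges of $O$ that precede $o$. Given a feasible set $A$, we define, as in \cite{War12},
\begin{equation}\label{eq:aux}
\ow_o=\big\lfloor f(o\mid A\cup O_{<o})/\delta\big\rfloor\qquad(o\in O\setminus A).
\end{equation}
The marginal values in \eqref{eq:aux} sum to $f(O\mid A)$, so
\begin{equation}\label{eq:auxsum}
f(O\mid A)\le\delta\,\ow(O\setminus A)+\delta n .
\end{equation}

\begin{claim}\label{cl:bids}
In a swap $(H,T)$ for $A$ in which $T\subseteq O\setminus A$ is ordered as in $O$, the bid of each $o\in T$ is at least $\ow_o$.
\end{claim}

\begin{proof}
The bid of $o$ is computed with respect to a subset of $A\cup O_{<o}$, and $f$ is submodular.
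\end{proof}

The next claim disposes of the rounding error.

\begin{claim}\label{cl:error}
If $f(O)\le R\,f(A)+2\delta n$ with $0\le R\le2k+2$, then $f(O)\le(R+\e)f(A)$.
\end{claim}

\begin{proof}
Since $W\le f(O)$, we have $2\delta n\le\frac{\e}{2k+3}f(O)$. Rearranging gives
\[
f(O)\le\Big(R+\frac{R\,\e}{2k+3-\e}\Big)f(A),
\]
and $R\le2k+3-\e$.
\end{proof}

\subsection{Putting the Pieces Together to Prove Theorem~\ref{thm:main}}

\begin{theorem}\label{thm:general}
Let $A$ be the output of Algorithm 1. If $f$ is monotone, then $f(O)\le(\rho+1+\e)f(A)$. If $f$ is linear, then $f(O)\le(\rho+\e)f(A)$.
\end{theorem}

\begin{proof}
The weights of $A$ are positive by Proposition~\ref{prop:time}. Let $H$ and $T$ be as in Lemma~\ref{lem:berman} with $z=\ow$, and order $T$ as in $O$. By Claim~\ref{cl:bids}, each $o\in T$ bids at least $\ow_o>0$. The swap $(H,T)$ is not improving, so \eqref{eq:stable} holds. Lemma~\ref{lem:berman} and \eqref{eq:auxsum} give
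\begin{equation}\label{eq:key}
f(O\mid A)\le\rho\,\delta\,w(A\setminus O)+\delta n .
\end{equation}
If $f$ is monotone, then \eqref{eq:key} and \eqref{eq:tele} imply
\[
f(O)\le f(A)+f(O\mid A)\le(\rho+1)f(A)+\delta n .
\]
If $f$ is linear, then $f(O\mid A)=f(O\setminus A)$ and $\delta\,w(A\setminus O)\le f(A\setminus O)$. As $\rho\ge1$, we get
\[
f(O)\le f(O\cap A)+\rho\,f(A\setminus O)+\delta n\le\rho\,f(A)+\delta n .
\]
In both cases Claim~\ref{cl:error} completes the proof.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:general} and Proposition~\ref{prop:time} with $s=k$.

\section{An Improved Approximation for Non-Monotone Objectives via Simultaneous Local Search}\label{sec:nonmono}

The proof of \eqref{eq:key} did not use monotonicity, which was needed only to pass from $f(O\cup A)$ to $f(O)$. For several disjoint solutions, that step is valid on average up to a small loss.

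\subsection{The Algorithm}

Let $q=\lfloor\rho\rfloor+1\ge2$. We keep pairwise disjoint ordered solutions $A^1,\dots,A^q$. The weight $w_e$ of an edge $e\in A^i$ is computed within $A^i$ as in Definition~\ref{def:weights}. An edge that lies in none of the solutions has $w_e=0$.

Swaps for $A^i$, their bids, and the sets $N(H,T)\subseteq A^i$ are defined as before. The set $T$ may contain edges of the other solutions, and the swap must then pay for them too. We call it \emph{jointly improving} if its bids $u_1,\dots,u_p$ are positive and
\[
u_1^2+\dots+u_p^2>\sum_{e\in H\cup N(H,T)}w_e^2+\sum_{t\in T}w_t^2 .
\]

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{Algorithm 2:} \textsc{Simultaneous Local Search}$(s,\e)$
\begin{enumerate}
\item Let $A^i\leftarrow\emptyset$ for all $i\in[q]$.
\item While some $A^i$ has a jointly improving swap $(H,T)$: delete the edges of $T$ from the other solutions, apply the swap to $A^i$, and recompute all weights.
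\item Return a solution $A^i$ of largest value.
\end{enumerate}
\end{minipage}}
\end{center}

We show in Appendix~\ref{sec:time} that Proposition~\ref{prop:time} also holds for the solutions of Algorithm 2, with an extra factor $q\le k+1$ in the number of oracle calls.

\subsection{Analysis of Algorithm 2}

\begin{lemma}\label{lem:joint}
When Algorithm 2 stops, every $i\in[q]$ satisfies
\[
f(O\mid A^i)\le\rho\,\delta\,w(A^i\setminus O)+\delta\sum_{h\ne i}w(A^h\cap O)+\delta n .
\]
\end{lemma}

\begin{proof}
Define $\ow$ by \eqref{eq:aux} with $A=A^i$, and put $z_o=\ow_o-w_o$ for $o\in O\setminus A^i$. If $z_o>0$, then $\ow_o>w_o\ge0$, and so $z_o^2\le\ow_o^2-w_o^2$. Let $H$ and $T$ be as in Lemma~\ref{lem:berman}, and order $T$ as in $O$. By Claim~\ref{cl:bids}, each $o\in T$ bids at least $\ow_o>0$. The swap is not jointly improving, and therefore
\[
\sum_{o\in T}z_o^2\le\sum_{o\in T}\big(\ow_o^2-w_o^2\big)\le\sum_{e\in H\cup N(H,T)}w_e^2 .
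\]
Lemma~\ref{lem:berman} gives $z(O\setminus A^i)\le\rho\,w(A^i\setminus O)$. Since $\ow(O\setminus A^i)=z(O\setminus A^i)+\sum_{h\ne i}w(A^h\cap O)$, the lemma follows from \eqref{eq:auxsum}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonmono}]
Sum Lemma~\ref{lem:joint} over $i$. Each term $w(A^h\cap O)$ occurs $q-1\le\rho$ times, so \eqref{eq:tele} gives
\[
\sum_{i=1}^qf(O\cup A^i)\le(\rho+1)\sum_{i=1}^qf(A^i)+q\,\delta n .
\]
The solutions are disjoint and $f$ is submodular and non-negative. Hence
\[
\sum_{i=1}^qf(A^i\mid O)\ge f(A^1\cup\dots\cup A^q\mid O)\ge-f(O),
\]
which means that $\sum_if(O\cup A^i)\ge(q-1)f(O)$. The output $A$ therefore satisfies
\[
f(O)\le R\,f(A)+2\delta n,\qquad\text{where }R=\Big(1+\frac1{\lfloor\rho\rfloor}\Big)(\rho+1)\le2k+2 .
\]
By Claim~\ref{cl:error}, the approximation ratio is at most $R+\e$. For $s=k$ we have $\rho=\frac{k+1}{2}$ and $\lfloor\rho\rfloor\ge\frac k2$, so
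\[
R\le\Big(1+\frac2k\Big)\frac{k+3}{2}=\frac{k+5}{2}+\frac3k .\qedhere
\]
\end{proof}

\section{Conclusion and Open Questions}

We have shown that the ratios $\frac{k+1}{2}+\e$ and $\frac{k+3}{2}+\e$ of squared-weight local search do not depend on strong base orderability. They hold under every matroid $k$-parity constraint. This reduces the additive term in the guarantee of \cite{ST26} from $O(\sqrt{k\log k})$ to $\frac32+\e$.

Two questions remain. First, can the weighted ratio $\frac{k+1}{2}+\e$ be lowered to the unweighted ratio $\frac k2+\e$ for every $k$? A natural route is an analogue of Theorem~\ref{thm:exchange} for trees of stars. Our proof does not give one, because the induction in Lemma~\ref{lem:star} needs the set $X$ to be fixed in advance, whereas the later heads of a tree depend on the edges chosen earlier. Second, our additive term is constant only when the swap size is proportional to $k$. Can the ratio $\frac{k+3}{2}+\e$ be reached by a local search whose running time is polynomial in both $n$ and $k$?

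\appendix
\section{Polynomial Runtime}\label{sec:time}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
The argument follows \cite{War12}. After a swap, the solution is the final set $K$ of Definition~\ref{def:repair}, so it is feasible.

Let $\Phi=\sum_{a\in A}w_a^2$, and suppose that all weights are positive before an improving swap $(H,T)$. An edge that stays in $A$ can only lose predecessors, so by submodularity its weight does not decrease. The predecessors of a new edge $t_i$ form a subset of $A\cup\{t_1,\dots,t_{i-1}\}$, so its weight is at least its bid $u_i\ge1$. Hence all weights remain positive, and $\Phi$ increases by at least
\[
\sum_iu_i^2-\sum_{e\in H\cup N(H,T)}w_e^2,
\]
which is a positive integer. No weight exceeds $W/\delta$. The number of swaps is therefore at most $n(W/\delta)^2=O(k^2\e^{-2}n^3)$.

In each iteration there are $O(n^{s+1})$ candidate pairs $(H,T)$. Testing one takes $O(n)$ oracle calls, as does recomputing the weights. This gives $O(k^2\e^{-2}n^{s+5})$ calls in total.
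\end{proof}

For Algorithm 2, let $\Phi$ be the sum of the squared weights in all $q$ solutions. Deleting the edges of $T$ from the other solutions keeps them feasible and does not decrease the weight of any edge left in them. It therefore lowers $\Phi$ by at most $\sum_{t\in T}w_t^2$. So a jointly improving swap keeps the weights within all solutions positive and increases $\Phi$ by at least one. The solutions are disjoint, so again $\Phi\le n(W/\delta)^2$, and each iteration examines $O(qn^{s+1})$ candidates.

\end{document}
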